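\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ball}{\mathbb{B}^n}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Horizon-Free Pruning for Minimax Target Tracking\\ with State-Dependent Noise and Full-Rank Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a robot that tracks a target with a Kalman filter whose measurement noise depends on the target estimate. The robot minimizes the final covariance trace against the worst measurements in a confidence ellipsoid, called the gate. Zhang and Tokekar proposed to prune the resulting minimax tree using a covariance margin proportional to the horizon. We give a counterexample to their rule and, for measurement matrices of full column rank, replace it with one that needs no such margin. The new rule is lossless for diagonal models. In general it compares two gates whose sizes differ by an explicit factor, which is sharp for one-sided covariance comparisons.

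In fixed dimension, with log-Lipschitz noise and polynomial bounds on the model parameters, the estimates and the number of robot states, a relaxed rule reduces the tree to a graph of polynomial size. The resulting policy handles every measurement in the gate. Its cost is at most $1+\epsilon$ times the optimum for a gate $1+\epsilon$ times wider. Some freedom in the gate is necessary: at a prescribed gate, approximating the value within any constant factor below the ratio of the largest to the smallest noise variance is PSPACE-hard, even in the plane.
\end{abstract}

\section{Introduction}

A robot that tracks a target can often improve its measurements by moving closer to it. Planning such motion several steps ahead is difficult because the quality of a future measurement depends on where the target will be. In a Kalman filter (KF) this creates a feedback loop. The estimate determines the noise level used by the filter, the noise level determines the covariance, and the covariance determines how far the next measurement can move the estimate. The robot therefore needs a closed-loop policy.

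Zhang and Tokekar~\cite{zt} compute such a policy with a minimax tree whose branches are controls and sampled measurements. Their main theorem prunes a node whose covariance exceeds that of other nodes by $K$ times the largest noise variance, where $K$ is the number of remaining steps. Their pruned trees still grow exponentially, and they leave open the loss caused by sampling the measurements.

We first show that this pruning theorem is false as stated (Proposition~\ref{prop:counter}). We then prove the following for sensors of full column rank, against the whole continuum of measurements in a gate.
\begin{itemize}
\item There is a redundancy rule with no additive margin that holds at every horizon (Theorem~\ref{thm:main}). It is lossless for diagonal models. Otherwise it widens the gate by an explicit factor, which cannot be reduced for one-sided comparisons (Proposition~\ref{prop:sharp}).
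\item In fixed dimension, with log-Lipschitz noise and the polynomial bounds of Section~\ref{sec:error}, a graph of polynomial size suffices. Its policy is within $1+\epsilon$ of the optimum for a gate $1+\epsilon$ times wider (Theorem~\ref{thm:approx}). This includes the loss from discretizing the measurements.
\item If the gate cannot be changed, then in the same class it is PSPACE-hard to approximate the value within any constant factor below the noise ratio $\kappa$ (Theorem~\ref{thm:hard}). Every constant factor above $\kappa$ is achievable (Corollary~\ref{cor}).
\end{itemize}
The idea behind the first two results is to give two filters \emph{different} measurements that produce the \emph{same} estimate. The filters then see equal noise at all later times, which breaks the feedback loop.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:policy} gives the pruning rules, Section~\ref{sec:error} bounds their error, and Section~\ref{sec:hard} gives the lower bound. Section~\ref{sec:conc} lists open questions. Proofs are in the appendix.

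\section{Related Work}\label{sec:rel}

Vitus et al.~\cite{vitus} introduced algebraic redundancy for sensor scheduling. They use monotonicity and concavity of the Riccati map to discard a covariance that dominates a convex combination of others. Atanasov et al.~\cite{atanasov} carried this over to mobile sensors. Their error bound can be uniform in the horizon when the merged nodes have equal robot states, and it grows with the horizon when the states are only close. In both analyses the noise is independent of the target, so open-loop plans are optimal.

The closest work is that of Zhang and Tokekar~\cite{zt}, whose model we use. Their later article~\cite{ztj} studies tree search against an adversarial target. Our comments on the pruning theorem refer to~\cite{zt}. We know of no earlier polynomial-size guarantee or approximation threshold for this closed-loop problem.

Discretizing a belief space is a familiar idea. Hibbard et al.~\cite{hibbard} use point-based value iteration on covariances for discounted sensor selection, and Gusija et al.~\cite{gusija} prove convergence of finite approximations for an expected-cost problem. Liu~\cite{liu} places a finite abstraction between two copies of a system with slightly different disturbance bounds. Theorem~\ref{thm:approx} has the same form. Liu's disturbance acts on every state coordinate, whereas a measurement cannot directly correct an error in the covariance.

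We borrow three further ingredients. Contraction of the Riccati map is classical~\cite{bougerol}. Lemma~\ref{lem:ell} rests on a Kantorovich-type inequality of Fujii et al.~\cite{fujii}, whose short proof we include. The lower bound starts from the subset-sum game of Travers~\cite{travers} and Fearnley and Jurdzi\'nski~\cite{fj}.

\section{Problem Formulation}\label{sec:prob}

The robot has a known state that evolves as $x_{t+1}=f_t(x_t,u_t)$, with $u_t$ in a finite set $\mathcal U$. The state determines a position $p(x)$ and may also contain a sensor setting. The target $X_o(t)\in\mathbb R^n$ and the measurement taken from state $x$ obey
\[
X_o(t+1)=C_tX_o(t)+v(t),\qquad z=H(x)X_o(t)+\omega(t).
\]
The process noise has covariance $Q_t\succeq0$. As in~\cite{zt}, the filter evaluates the measurement covariance $R(x,m)\succ0$ at its current estimate $m$. The main example is their distance model,
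\begin{equation}\label{eq:dist}
R(x,m)=r(\|p(x)-m\|)\,I,\qquad r(d)=\delta_1^2+\delta_2^2\,\mathcal C\min\{1,d/\mathcal B\},\quad \delta_1>0 .
\end{equation}
Throughout, $H(x)$ has full column rank. (The proof in~\cite{zt} also needs this, since it inverts $H^TH$.) We assume $\Sigma_0\succ0$ and $C_tC_t^T+Q_t\succ0$, so all covariances are positive definite.

From estimate $m$ and covariance $\Sigma$, the KF computes
\begin{equation}\label{eq:kf}
M=H^TR^{-1}H,\qquad P=(\Sigma^{-1}+M)^{-1},\qquad y=m+PH^TR^{-1}(z-Hm).
\end{equation}
The next estimate is $C_ty$ and the next covariance is $C_tPC_t^T+Q_t$.

The \emph{gate} of size $\gamma>0$ is the set of $z$ with $\|R^{-1/2}(z-Hm)\|\le\gamma$. Reference~\cite{zt} suggests drawing finitely many candidates within three standard deviations, which corresponds to $\gamma=3$. We allow every point of the gate. The updated estimate $y$ then ranges over the ellipsoid
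\[
E_\gamma=m+\gamma PM^{1/2}\Ball ,
\]
where $\Ball$ is the closed Euclidean unit ball.

\medskip\noindent\textbf{Problem:} For a closed-loop policy $\pi$ started at $(x_0,m_0,\Sigma_0)$, let $J_\gamma(\pi)$ be the supremum of $\tr\Sigma_T$ over measurement sequences that stay in the gate. Find a policy attaining $V_\gamma=\min_\pi J_\gamma(\pi)$.

\section{Closed-Loop Control Policy}\label{sec:policy}

\subsection{The Minimax Tree}

At a \emph{control node} $(x,m,\Sigma)$ the robot selects $u$, which leads to the \emph{measurement node} $(f_t(x,u),m,\Sigma)$. There nature selects $y\in E_\gamma$, which gives the next control node. A leaf has value $\tr\Sigma_T$. The value $V_\gamma(A)$ of any other node $A$ is the minimum or the supremum over its children, respectively. The \emph{ungated tree} allows all measurements.

At a measurement node, let $0<k_-\le k_+<1$ be the extreme eigenvalues of $PM$, the Kalman gain times $H$. The \emph{anisotropy} of the node is
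\[
\frac{k_-+k_+}{2\sqrt{k_-k_+}}\ \ge 1 .
\]
For example, it is below $1.03$ if these eigenvalues lie in $[0.5,0.8]$.

A model is \emph{diagonal} if all the matrices $\Sigma$, $C_t$, $Q_t$ and $M$ are diagonal in one orthonormal basis. This holds for~\eqref{eq:dist} with $C_t=H=I$, $Q_t=qI$ and any prior.

\subsection{Algebraic Redundancy Pruning}

Consider nodes $A$ and $B$ on one level, with equal robot states, whose least common ancestor is a control node. For such a pair, Theorem~2 of~\cite{zt} asserts that
\begin{equation}\label{eq:zt}
H\Sigma^A_tH^T\succeq H\Sigma^B_tH^T+K(\delta_1^2+\delta_2^2\mathcal C)I
\quad\Longrightarrow\quad \tr\Sigma^A_{t+K}\ge\tr\Sigma^B_{t+K}.
\end{equation}
We take $K$ to be given, since the hypothesis cannot hold for all $K$ at once.

\begin{proposition}[Counterexample]\label{prop:counter}
For every $K\ge1$ there is a planar diagonal instance of~\eqref{eq:dist} with $\gamma=3$ and a pair of nodes as above for which the hypothesis of~\eqref{eq:zt} holds, but $\tr\Sigma^A_{t+K}\le24$ and $\tr\Sigma^B_{t+K}\ge30$ along all continuations.
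\end{proposition}

The filter forgets a difference in covariance, while a difference in the estimates can persist. The following rule takes the estimates into account.

\begin{theorem}[Horizon-Free State-Dependent Redundancy]\label{thm:main}
Let $A$ and $B$ be nodes on the same level with the same robot state. Let $\chi\ge1$ bound the anisotropy below $A$ in the ungated tree. Let $0\le a\le1\le b$ and
\[
\gamma'\ge\bigl(a+(b-a)\chi\bigr)\gamma .
\]
Suppose that one of the following holds:
\begin{enumerate}
\item both are control nodes, $m^A=m^B$, and $a\Sigma^A\preceq\Sigma^B\preceq b\Sigma^A$;
\item both are measurement nodes, $E_\gamma(B)\subseteq E_{\gamma'}(A)$, and $aP^A\preceq P^B\preceq bP^A$.
\end{enumerate}
Then, for any number of remaining steps,
\[
V_\gamma(B)\le b\,V_{\gamma'}(A).
\]
In a diagonal model the statement holds with $\chi$ replaced by $1$.
\end{theorem}

The theorem does not assume that $R$ is continuous, and condition~2 allows different estimates. Two choices of $(a,b)$ are useful.

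First take $a=0$ and $b=1$. In a diagonal model we may set $\gamma'=\gamma$ and obtain $V_\gamma(B)\le V_\gamma(A)$ with zero covariance margin. A measurement node $A$ can then be deleted without loss if $B$ is a retained sibling. If $B$ lies elsewhere, its value is a lower bound on $V_\gamma(A)$ for use in alpha pruning. For instance, when $H=I$, $R=rI$ and $\Sigma=\sigma I$, condition~2 becomes
\[
\frac{\sigma_Br_B}{\sigma_B+r_B}\le\frac{\sigma_Ar_A}{\sigma_A+r_A},\qquad
\|m^A-m^B\|\le\gamma\left(\frac{\sigma_A\sqrt{r_A}}{\sigma_A+r_A}-\frac{\sigma_B\sqrt{r_B}}{\sigma_B+r_B}\right).
\]
For general covariances the gate widens by the factor $\chi$, and this cannot be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\chi>1$ and $0<\gamma'<\chi\gamma$. There are a planar two-step model with noise~\eqref{eq:dist} and starting nodes $A$, $B$ such that the anisotropy below $A$ is at most $\chi$, condition~1 holds with $a=0$ and $b=1$, and $V_\gamma(B)>V_{\gamma'}(A)$.
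\end{proposition}

The second choice is $a$ and $b$ both close to $1$. The widening is then small for any fixed $\chi$, so nearby nodes can be merged.

\subsection{Sub-optimal Pruning Algorithm}\label{sec:sub}

For the algorithm we assume that, throughout the ungated tree,
\begin{equation}\label{eq:bounds}
\underline\sigma I\preceq\Sigma\preceq\bar\sigma I,\quad
\underline\mu I\preceq M\preceq\bar\mu I,\quad
\|C_t\|\le c,\quad
R(x,m)\preceq e^{L\|m-m'\|}R(x,m')\ \text{ for all } m,m',
\end{equation}
with positive constants and $c\ge1$. Model~\eqref{eq:dist} has $L=\delta_2^2\mathcal C/(\delta_1^2\mathcal B)$. Choose $\theta\in[0,1]$ with $Q_t\succeq\theta\bar\sigma I$ for all $t$, and put $\tau=\min\{T,1/\theta\}$. The value $\theta=0$ is allowed. Note that $Q_t\preceq\Sigma_{t+1}\preceq Q_t+(c^2/\underline\mu)I$. Hence $\underline\sigma$, $\bar\sigma$ and $\tau$ can be bounded independently of $T$ when $Q_t$ stays between two positive multiples of $I$.

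For $\epsilon\in(0,1]$ define
\[
\chi=\sqrt{1+\frac1{\underline\sigma\,\underline\mu}},\quad
w=\frac{\sqrt{\underline\mu}}{\bar\mu+1/\underline\sigma},\quad
\eta=\frac{\epsilon}{12\chi},\quad
\delta=\frac{\eta}{2\tau},\quad
\rho=\min\Bigl\{\frac{\eta}{4Lc},\frac{\epsilon\gamma w}{10c}\Bigr\}.
\]
This $\chi$ bounds the anisotropy, which is at most $k_-^{-1/2}$. Also $w\Ball\subseteq PM^{1/2}\Ball\subseteq\underline\mu^{-1/2}\Ball$, where the second inclusion follows from $PMP\preceq P\preceq M^{-1}$.

Let $\Lambda=(\rho/n)\mathbb Z^n$, and let $[\Sigma]$ be $\Sigma$ with each entry rounded to the nearest multiple of $\delta\underline\sigma/n$. Algorithm~\ref{alg} chooses the candidate measurements so that the updated estimates lie in $\Lambda$. It merges nodes whose covariances round to the same matrix. Tildes mark quantities stored in the graph.

\begin{algorithm}[ht]
\DontPrintSemicolon
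$S_0\leftarrow\{(x_0,m_0,\Sigma_0)\}$; $S_1,\dots,S_T\leftarrow\emptyset$\;
\For{$t=0,\dots,T-1$, each $(x,\tilde m,\tilde\Sigma)\in S_t$ and each $u\in\mathcal U$}{
 create the measurement node $(x',\tilde m,\tilde\Sigma)$, $x'=f_t(x,u)$, and compute $\tilde M,\tilde P$ by~\eqref{eq:kf}\;
 \For{each $\tilde y\in\Lambda\cap\bigl(\tilde m+(1+\epsilon/2)\gamma\tilde P\tilde M^{1/2}\Ball\bigr)$}{
  link it to $(x',C_t\tilde y,[C_t\tilde PC_t^T+Q_t])$, adding that node to $S_{t+1}$ if it is new\;
 }
}
compute the minimax value $\tilde V$ of the graph by backward induction\;
\Return $U=\tilde V/(1-\eta)$ and a minimizing control at each control node\;
\caption{Minimax search with merged nodes}\label{alg}
\end{algorithm}

\subsection{Online Execution}

The robot runs the exact KF and keeps a pointer into the graph. It applies the control stored at the pointer. When the KF produces $y$, the pointer follows the edge labelled by the point of $\Lambda$ nearest to $y$. Call this policy $\pi$.

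\section{Error Analysis}\label{sec:error}

Let $N_r$ bound the number of robot states reachable at any one time. Let $D$ bound $\|y\|$ in the tree with gate $2\gamma$. We call a family of instances \emph{regular} if $n$ is fixed, the model can be evaluated in polynomial time, and
\[
|\mathcal U|,\ N_r,\ D,\ L,\ c,\ \gamma,\ 1/\gamma,\ \bar\sigma,\ 1/\underline\sigma,\ \bar\mu,\ 1/\underline\mu
\]
are bounded by a polynomial in $T$. An example is a robot that takes unit steps on a grid and tracks a stationary or random-walk target with $H=I$ and noise~\eqref{eq:dist}.

\begin{theorem}[$\epsilon$-Redundancy Pruning]\label{thm:approx}
Under~\eqref{eq:bounds}, the policy $\pi$ is defined for all measurements in the gate $\gamma$, and
\[
V_\gamma\le J_\gamma(\pi)\le U\le(1+\epsilon)\,V_{(1+\epsilon)\gamma}.
\]
Each measurement node has at most $\bigl(1+4n\gamma/(\rho\sqrt{\underline\mu})\bigr)^n$ children, and
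\[
|S_t|\le N_r\Bigl(1+\frac{2nD}{\rho}\Bigr)^{n}\Bigl(1+\frac{4n\bar\sigma}{\delta\underline\sigma}\Bigr)^{n(n+1)/2}.
\]
On a regular family, Algorithm~\ref{alg} runs in time polynomial in $T$ and $1/\epsilon$.
\end{theorem}

Consider the four-action grid robot of~\cite{zt} with noise~\eqref{eq:dist}, $C_t=H=I$ and $Q_t=qI\succ0$. Here $N_r=O(T^2)$ and $D=O(T)$. Thus $O(\epsilon^{-2})$ candidate measurements per node suffice at every horizon, and the whole graph has $O(T^5\epsilon^{-5})$ nodes.

The theorem also gives a lossless test in models that are not diagonal. For sibling measurement nodes $A$ and $B$, compute $U_B$ with gate $\gamma$ and $U_A$ with gate $\gamma/(1+\epsilon)$. If $(1+\epsilon)U_B\le U_A$, then $V_\gamma(B)\le V_\gamma(A)$ and $A$ can be deleted.

The policy can be compared with the optimum at the \emph{same} gate if the algorithm may adjust that gate slightly.

\begin{corollary}\label{cor}
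Consider a regular family with $R(x,m)\preceq\kappa R(x,m')$ for all $x,m,m'$. In time polynomial in $T$, $1/\epsilon$ and $\log\kappa$ one can compute
\begin{enumerate}
\item a gate $\gamma^*\in[\gamma,(1+\epsilon)\gamma]$ and a policy $\pi^*$ with $J_{\gamma^*}(\pi^*)\le(1+\epsilon)V_{\gamma^*}$;
\item a policy $\pi$ and a number $U$ with $V_\gamma\le J_\gamma(\pi)\le U\le(1+\epsilon)\kappa V_\gamma$.
\end{enumerate}
\end{corollary}

\section{Limits of Pruning at a Fixed Gate}\label{sec:hard}

For model~\eqref{eq:dist} we have $\kappa=1+\delta_2^2\mathcal C/\delta_1^2$. The factor $\kappa$ in the second part of Corollary~\ref{cor} is optimal unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}[Approximation Threshold]\label{thm:hard}
Fix a rational $\kappa>1$ and $1\le\kappa'<\kappa$. There is a regular family of planar diagonal instances with noise~\eqref{eq:dist}, noise ratio $\kappa$ and $\gamma=3$ on which computing a number in $[V_\gamma,\kappa'V_\gamma]$ is PSPACE-hard. In this family the bounds in~\eqref{eq:bounds} and $\theta>0$ are constants.
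\end{theorem}

In particular, unless $\mathrm P=\mathrm{PSPACE}$, no lossless pruning method runs in polynomial time on all regular families. The hard instances give the robot polynomially many controls per step, including long moves. We do not claim hardness for the four-action robot.

\section{Conclusion}\label{sec:conc}

For full-rank sensors, matching the estimates of two filters gives a redundancy rule that holds at every horizon. On regular families it leads to near-optimal policies of polynomial size, provided the gate may change by an arbitrarily small factor. At a prescribed gate the approximation threshold is the noise ratio.

Our rule compares two nodes at a time and does not use convex combinations. It also does not cover rank-deficient sensors, such as bearing-only sensors, for which one measurement cannot in general match two estimates. Extending the results to such sensors, and to unstable targets with exponentially large $D$, remains open.

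\appendix
\section*{Appendix}

\begin{lemma}[Monotonicity of the Riccati map]\label{lem:ric}
Let $0\le a\le1\le b$. If two filters use the same $H$, and $a\Sigma\preceq\Sigma'\preceq b\Sigma$ and $aR\preceq R'\preceq bR$, then $aP\preceq P'\preceq bP$. The relation $aP\preceq P'\preceq bP$ is preserved by $P\mapsto CPC^T+Q$.
\end{lemma}
\begin{proof}
Inversion reverses the order, so $\Sigma'^{-1}+M'\succeq(\Sigma^{-1}+M)/b$ and $P'\preceq bP$. The lower bound is symmetric, and trivial if $a=0$. The last claim follows from $aQ\preceq Q\preceq bQ$.
\end{proof}

\begin{lemma}[Ellipsoid inclusion]\label{lem:ell}
Let $M,P_A,P_B\succ0$ with $aP_A\preceq P_B\preceq bP_A$ and $0\le a\le b$. If either $P_AM$ or $P_BM$ has anisotropy at most $\chi$, then
\[
P_BM^{1/2}\Ball\subseteq\bigl(a+(b-a)\chi\bigr)P_AM^{1/2}\Ball .
\]
For diagonal matrices the factor $b$ suffices.
\end{lemma}
\begin{proof}
Put $G=M^{1/2}P_AM^{1/2}$ and $F=M^{1/2}P_BM^{1/2}$. They have the spectra of $P_AM$ and $P_BM$. The smallest valid factor is $\|G^{-1}F\|$, which is at most $b$ in the diagonal case.

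Suppose $G$ has extreme eigenvalues $k_\pm$ and anisotropy at most $\chi$. Write $F=aG+(b-a)Y$ with $0\preceq Y\preceq G$. Then $YG^{-1}Y\preceq Y$. Since $(G^{-1}-I/k_-)(G^{-1}-I/k_+)\preceq0$,
\[
k_-k_+\,YG^{-2}Y\preceq(k_-+k_+)YG^{-1}Y-Y^2\preceq(k_-+k_+)Y-Y^2\preceq\tfrac14(k_-+k_+)^2I .
\]
Hence $\|G^{-1}Y\|\le\chi$, and the triangle inequality gives the claim.

If the anisotropy bound holds for $F$ instead, apply this argument to $aF^{-1}\preceq G^{-1}\preceq bF^{-1}$. Inversion preserves anisotropy, and $\|FG^{-1}\|=\|G^{-1}F\|$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:counter}}

Take $C_t=I$, $Q_t=10I$, $\delta_1^2=1$, $\delta_2^2\mathcal C=9$, $\mathcal B=90K$, $m_0=0$ and $\Sigma_0=sI$. The root has two controls. They lead to two positions at distance $\mathcal B$ from the origin, with $H=h_AI$ and $H=h_BI$. After that the robot must go to the origin, where $H=I$, and take $K$ measurements there.

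Let $A$ and $B$ be measurement nodes at the first of these $K$ steps. Node $A$ follows the first control and $z=0$. Node $B$ follows the second control and a measurement on the boundary of the gate. Then $m^A=0$. As $s\to\infty$, we have $\|m^B\|\to3\sqrt{10}/h_B$, and the covariances tend to $(10/h^2+10)I$ with $h=h_A,h_B$. Choose $h_B$ small, then $h_A$ smaller, then $s$ large, so that $\|m^B\|\ge100K$ and $\Sigma^A\succeq\Sigma^B+10KI$.

Each later step moves an estimate by at most $3\sqrt{10}<10$. Below $A$ the noise variance is therefore at most $2$, so $P\preceq2I$ and the final trace is at most $24$. Below $B$ the variance is $10$ and $\Sigma\succeq10I$, so $P\succeq5I$ and the final trace is at least $30$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We use backward induction on the level. At the leaves, condition~1 gives $\tr\Sigma^B\le b\tr\Sigma^A$.

Let $A$, $B$ be internal nodes satisfying condition~1, and apply the same control to both. The two children have equal robot states and estimates, hence equal $R$ and $M$. Lemma~\ref{lem:ric} gives $aP^A\preceq P^B\preceq bP^A$. The two ellipsoids have the same center, so Lemma~\ref{lem:ell} shows that the children satisfy condition~2. Apply the induction hypothesis and minimize over the control.

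Let $A$, $B$ satisfy condition~2. Every $y\in E_\gamma(B)$ is available at $A$ with gate $\gamma'$. The two resulting children have the same estimate $C_ty$, and by Lemma~\ref{lem:ric} they satisfy condition~1. The child of $B$ thus has value at most $bV_{\gamma'}(A)$. Take the supremum over $y$.

In a diagonal model, use the last sentence of Lemma~\ref{lem:ell}. \qed

\subsection*{Proof of Proposition~\ref{prop:sharp}}

Choose $0<k_-<k_+<1$ with anisotropy $\chi$. Put $G=\mathrm{diag}(k_-,k_+)$, $v=(\sqrt{k_-},\sqrt{k_+})^T$ and $Y=vv^T/2$. Since $v^TG^{-1}v=2$, we have $Y\preceq G$. Moreover $\|G^{-1}Y\|=\|G^{-1}v\|\,\|v\|/2=\chi$. Set $P^A=G$ and $P^B=(1-s)Y+sG$, with $s>0$ so small that $\gamma\|G^{-1}P^B\|>\gamma'$.

Take $C_t=H=I$, $Q_t=qI$ and $\delta_1^2=\delta_2^2\mathcal C=1$. In the first step the robot and both estimates are at the origin, so $M=I$. The priors $\Sigma=(P^{-1}-I)^{-1}$ produce $P^A$ and $P^B$, and they satisfy $\Sigma^B\preceq\Sigma^A$. Some $y\in\gamma P^B\mathbb B^2$ has distance $\Delta>0$ from $E=\gamma'P^A\mathbb B^2$. Set $\mathcal B=\Delta$. In the second step, let the robot choose its position from a finite $\Delta/2$-dense subset of $E$.

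From $A$ the robot can ensure noise at most $3/2$, so $V_{\gamma'}(A)\le2q+3$. From $B$ nature selects $y$ and forces noise $2$, so $V_\gamma(B)\ge2q+4q/(q+2)$. The latter bound is larger when $q>6$. Below $A$, the second gain has eigenvalue ratio at most $(k_++q)/(k_-+q)\le k_+/k_-$, so its anisotropy is at most $\chi$. \qed

\subsection*{Proof of Theorem~\ref{thm:approx}}

We allow two kinds of numerical error. The rounding $[\cdot]$ may err by up to $\delta\underline\sigma$ in norm, which is twice the bound for exact rounding. The candidate set may contain extra lattice points from the ellipsoid of size $(1+2\epsilon/3)\gamma$. Say that $\tilde X$ is \emph{$\alpha$-close} to $X$ if $(1-\alpha)X\preceq\tilde X\preceq(1+\alpha)X$.

\medskip\noindent\emph{1) Covariance errors stay small.}
Consider a path in the tree and a path in the graph with the same controls. Suppose $\|\tilde m-m\|\le c\rho$ at each step so far. We claim that $\tilde\Sigma_t$, $\tilde R_t$ and $\tilde P_t$ are $\alpha_t$-close to $\Sigma_t$, $R_t$ and $P_t$, where
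\[
\alpha_t=\frac\eta2+\delta\sum_{j=0}^{t-1}(1-\theta)^j\le\frac\eta2+\delta\tau=\eta .
\]
Since $Lc\rho\le\eta/4$, the matrix $\tilde R_t$ is $\eta/2$-close to $R_t$. We have $\tilde\Sigma_0=\Sigma_0$. If $\tilde\Sigma_t$ is $\alpha_t$-close to $\Sigma_t$, then $\tilde P_t$ is $\alpha_t$-close to $P_t$ by Lemma~\ref{lem:ric}. Now $C_tP_tC_t^T=\Sigma_{t+1}-Q_t\preceq(1-\theta)\Sigma_{t+1}$, so
\[
\pm(\tilde\Sigma_{t+1}-\Sigma_{t+1})\preceq\bigl((1-\theta)\alpha_t+\delta\bigr)\Sigma_{t+1}\preceq\alpha_{t+1}\Sigma_{t+1}.
\]
This proves the claim.

\medskip\noindent\emph{2) The tree with the wider gate can follow the graph.}
Suppose the two paths have had equal estimates so far. Then $\tilde M=M$. By step~1 and Lemma~\ref{lem:ell},
\[
\tilde PM^{1/2}\Ball\subseteq(1+2\eta\chi)PM^{1/2}\Ball=(1+\epsilon/6)PM^{1/2}\Ball .
\]
As $(1+2\epsilon/3)(1+\epsilon/6)\le1+\epsilon$, every candidate $\tilde y$ lies in the true ellipsoid $E_{(1+\epsilon)\gamma}$. By induction, every graph path is matched by a tree path with gate $(1+\epsilon)\gamma$ and the same estimates. In particular, all stored covariances are positive definite and at most $2\bar\sigma I$.

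\medskip\noindent\emph{3) The graph can follow the tree.}
Suppose $\|\tilde m-m\|\le c\rho$ at each step so far. Let $y\in E_\gamma$, and let $\tilde y\in\Lambda$ be nearest to $y$, so that $\|\tilde y-y\|\le\rho$. Then $\tilde y-\tilde m$ differs from $y-m$ by at most $2c\rho\le\epsilon\gamma w/5$. Hence
\[
\tilde y-\tilde m\in(1+\epsilon/5)\gamma PM^{1/2}\Ball .
\]
By step~1, $\tilde P/(1+\eta)\preceq P\preceq\tilde P/(1-\eta)$ and $M\preceq(1+\eta)\tilde M$. Apply Lemma~\ref{lem:ell}, using the anisotropy of $PM$ and $2\eta/(1-\eta^2)\le2.1\eta$. This gives
\[
PM^{1/2}\Ball\subseteq(1+2.1\eta\chi)\sqrt{1+\eta}\;\tilde P\tilde M^{1/2}\Ball\subseteq(1+\epsilon/4)\tilde P\tilde M^{1/2}\Ball .
\]
Since $(1+\epsilon/5)(1+\epsilon/4)\le1+\epsilon/2$, the point $\tilde y$ is a candidate. The next estimates differ by at most $c\rho$, so the induction continues and $\pi$ is well defined. Taking $y=m$ on the matched path of step~2 also shows that every measurement node has a child.

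\medskip\noindent\emph{4) Values.}
Under $\pi$ the pointer reaches a leaf of value at most $\tilde V$. Steps~1 and~3 give $J_\gamma(\pi)\le\tilde V/(1-\eta)=U$. By step~2, nature can copy its optimal graph strategy in the tree with gate $(1+\epsilon)\gamma$. This gives $V_{(1+\epsilon)\gamma}\ge\tilde V/(1+\eta)$. Finally, $(1+\eta)/(1-\eta)\le1+\epsilon$.

\medskip\noindent\emph{5) Size.}
By step~2, every candidate satisfies $\|\tilde y\|\le D$ and $\|\tilde y-\tilde m\|\le2\gamma/\sqrt{\underline\mu}$, and every stored covariance has entries in $[-2\bar\sigma,2\bar\sigma]$. Counting lattice points gives both size bounds. On a regular family the graph has polynomial size, and the numerical errors allowed above are inverse polynomial. The algorithm can therefore be implemented with polynomially many bit operations. \qed

\subsection*{Proof of Corollary~\ref{cor}}

For any two gates, $V_{\gamma'}\le\kappa V_\gamma$. To see this, take one play of an optimal policy for $\gamma$ and use its controls open loop. By Lemma~\ref{lem:ric}, every measurement sequence then gives a covariance at most $\kappa$ times the one in that play. Part~2 now follows from Theorem~\ref{thm:approx}.

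For part~1, put $N=\lceil4\ln(2\kappa)/\epsilon\rceil$, $\epsilon'=\epsilon/(4N)$ and $\gamma_j=(1+\epsilon')^j\gamma$. Then $\gamma_{N+1}\le e^{\epsilon/2}\gamma\le(1+\epsilon)\gamma$. Run Algorithm~\ref{alg} with accuracy $\epsilon'$ at $\gamma_0,\dots,\gamma_N$, obtaining $\pi_j$ and $U_j$. The analysis of these runs uses only gates up to $2\gamma$, so the bound $D$ applies.

We have $U_N\le2V_{\gamma_{N+1}}\le2\kappa U_0$. Hence we can find $j\ge1$ with $U_j\le(2\kappa)^{1/N}U_{j-1}\le e^{\epsilon/4}U_{j-1}$. For this $j$,
\[
J_{\gamma_j}(\pi_j)\le U_j\le e^{\epsilon/4}(1+\epsilon')V_{\gamma_j}\le(1+\epsilon)V_{\gamma_j}.
\]
Return $\gamma^*=\gamma_j$ and $\pi^*=\pi_j$. \qed

\subsection*{Proof of Theorem~\ref{thm:hard}}

In the subset-sum game, a universal and an existential player alternately select one number from each of a given sequence of pairs, written in binary. The existential player wins if the sum equals a given target. Deciding the winner is PSPACE-complete~\cite[Lemma~2]{fj}. Add an initial existential round in which both numbers equal minus the target. In round $i=0,\dots,k-1$ a player now selects a sign $s_i$, and the existential player wins if and only if $S=\sum_ia_i(s_i)=0$. Put $W=1+\max_{i,s}|a_i(s)|$.

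The instance has two phases. The first records $S$ in the covariance, at an exponentially small scale. The second amplifies this record.

\medskip\noindent\emph{1) Constants.}
Let $\mathcal B=1$ and $r(d)=1-(1-1/\kappa)\max\{0,1-d\}$, so that $r$ ranges over $[1/\kappa,1]$. Choose integers $\sigma_*\ge2$, $1/\nu\ge8$ and $c\ge1$ so large that $q=\sigma_*^2/(\sigma_*+1)$ satisfies
\begin{equation}\label{eq:gap}
c^2\frac{q}{q+1}+q>\kappa'\Bigl(c^2\bigl(\tfrac1\kappa+2\nu\bigr)+q\Bigr).
\end{equation}
Set $Q_t=qI$ and $C_t=I$, except that $C_{T-1}=cI$. We work with $\gamma=8(\sigma_*+1)/\sigma_*$. Multiplying all positions, all estimates, $\mathcal B$ and $\gamma$ by $3/\gamma$ changes no covariance and gives the gate $3$. Implied constants below depend only on $\kappa$ and $\kappa'$.

All matrices will be diagonal. For a coordinate with variance $\sigma$ and diagonal entry $\mu$ of $M$, the next variance and the semi-axis of $E_\gamma$ are
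\[
\phi(\sigma,\mu)=q+\frac1{\mu+1/\sigma},\qquad \ell(\sigma,\mu)=\frac{\gamma\sqrt\mu}{\mu+1/\sigma}.
\]
Both increase with $\sigma$, and $\phi$ decreases with $\mu$. Also $\phi(\sigma_*,1)=\sigma_*$ and $\ell(\sigma_*,1)=8$. We will always have $1/2\le\mu\le2\kappa$ and $1\le\sigma\le q+2$.

Each measurement moves the estimate by $O(1)$. We can therefore restrict the robot positions below to a box of side $O(T)$ that contains every position our strategies use. The robot state consists of the time, the position and at most two signs. The family is thus regular, with constant bounds in~\eqref{eq:bounds} and constant $\theta>0$.

\medskip\noindent\emph{2) Recording phase.}
Put $\lambda=(1+\sigma_*)^{-2}$ and $r_0=r(1/\sqrt2)\in[1/\sqrt2,1)$. Let $\zeta=2^{-\beta k}W^{-2}$, where $\beta$ is a large integer constant. Start from $m_0=(3/2,1/2)$ and $\Sigma_0=(\sigma_*-\zeta/2)I$.

At step $i<k$ the robot selects a sign $s_i$ and a position $p\in\mathbb Z^2$. In a universal round the choice must satisfy $s_ip_1\ge0$. The sensor is $H=\mathrm{diag}(h_1,h_2)$, with rational entries of polynomial length such that
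\[
h_j^2/r_0=1+(-1)^j\zeta\lambda^ia_i(s_i)/\sigma_*^2+O(\zeta^2).
\]
Call the variances \emph{nominal} if they are computed with noise $r_0$ at every step. At $(\sigma_*,1)$ we have $\partial_\sigma\phi=\lambda$ and $\partial_\mu\phi=-\sigma_*^2\lambda$. Throughout our range, $\partial_\sigma\phi=(1+\mu\sigma)^{-2}\le4/9$. Nominal variances therefore stay within $O(\zeta W)$ of $\sigma_*$, and Taylor's formula gives
\[
\sigma_k^{(j)}=\sigma_*-\lambda^k\zeta\bigl(\tfrac12+(-1)^jS\bigr)+O(\zeta^2W^2).
\]
For large $\beta$ the error is at most $\lambda^k\zeta/4$. If $S=0$, both nominal variances are at most $\sigma_*-\lambda^k\zeta/4$. If $S\ne0$, one of them exceeds $\sigma_*$.

\medskip\noindent\emph{3) Amplification phase.}
From step $k$ on, $H=I$. At step $k$ the robot fixes two signs $\varsigma_1,\varsigma_2$. At step $k+t$, $t\ge0$, it may occupy any point of $\nu\mathbb Z^2$ at distance at least $1$ from both \emph{centers} $g_j(t)=8t\varsigma_je_j$, $j=1,2$. The centers coincide for $t=0$ and are more than $8$ apart afterwards.

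If $m$ has distance $\Delta$ from the nearer center $g$, then its distance $d$ from the nearest allowed position satisfies
\begin{equation}\label{eq:hole}
d\le\max\{1-\Delta/4,\ 2\nu\}.
\end{equation}
For $\Delta\le1/2$, one of the allowed points $g\pm e_1$, $g\pm e_2$ gives $d^2\le1-\sqrt2\Delta+\Delta^2\le(1-\Delta/4)^2$. For $\Delta>1/2$, move $m$ radially to distance $\max\{\Delta,1+\nu\}$ from $g$ and round to the grid. The resulting point is allowed, so $d\le\max\{0,1-\Delta\}+2\nu$. This implies~\eqref{eq:hole} because $\nu\le1/8$.

\medskip\noindent\emph{4) Suppose the existential player wins.}
In the first phase the robot always moves to an integer point nearest to the estimate. In universal rounds it takes any sign compatible with that point. In existential rounds it follows a winning strategy. Then $S=0$ and the noise never exceeds $r_0$. By monotonicity, both variances at step $k$ are at most $\sigma_*-\lambda^k\zeta/4$.

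The robot now chooses $\varsigma_j$ with $\varsigma_jm_j\le0$, where $m_j$ is the $j$th coordinate of the estimate. From then on it moves to a nearest allowed position. Since $r\le1$, both variances stay at most $\sigma_*$. Define the lag at step $k+t$ by
\[
\xi_t=8t-\max_j\varsigma_jm_j .
\]
Then $\xi_0\ge0$ and $\Delta\ge\xi_t$. The increment $\xi_{t+1}-\xi_t$ is at least $8$ minus the larger semi-axis.

The function $\ell(\sigma,1/r)=\gamma\sigma\sqrt r/(\sigma+r)$ increases with $r$ for $r\le1\le\sigma$. At $t=0$ both semi-axes are therefore at most $\ell(\sigma_*-\lambda^k\zeta/4,1)$, so $\xi_1=\Omega(\lambda^k\zeta)$. For $\sigma=\sigma_*\ge2$ the derivative in $r$ is bounded away from zero, so $\ell(\sigma_*,1/r)\le8-\Omega(1-r)$. By~\eqref{eq:hole}, $1-r\ge(1-1/\kappa)\min\{\xi_t,3\}/4$. Consequently
\[
\xi_{t+1}\ge\xi_t+\Omega(\min\{\xi_t,3\}).
\]
We fix $T=O(k+\log W)$ large enough that this recursion forces a lag of at least $4$ at the last step. By~\eqref{eq:hole} the last noise variance is then at most $1/\kappa+2\nu$. Since $P\preceq rI$,
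\[
V_\gamma\le2\bigl(c^2(1/\kappa+2\nu)+q\bigr).
\]

\medskip\noindent\emph{5) Suppose the universal player wins.}
In the first phase nature keeps the estimate at one of the points $(\pm3/2,1/2)$. Before a universal round it selects $(3s/2,1/2)$, where $s$ is the sign prescribed by a winning strategy. It can do so because all earlier signs are known when it chooses the preceding measurement. Its last measurement in this phase moves the estimate to the origin.

Both points have distance $1/\sqrt2$ from $\mathbb Z^2$, so the noise is always at least $r_0$. Thus $\mu\le2$, and both semi-axes are at least $8\sqrt\mu/(1+\mu)>3$. All these moves are therefore feasible. Moreover, the variances are at least their nominal values.

If the robot takes the prescribed sign in every universal round, then $S\ne0$ and some variance at step $k$ exceeds $\sigma_*$. If it takes the other sign in some round, its distance from the estimate is at least $3/2$, and the noise in that round is $1$. Both variances then exceed their nominal values by $\Omega(1)$. As $\partial_\sigma\phi=\Omega(1)$, an excess of at least $2^{-O(k)}$ remains at step $k$. For large $\beta$ this outweighs the nominal deviation $O(\zeta W)$. In either case some coordinate $j$ has variance at least $\sigma_*$ at step $k$.

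Nature now follows $g_j(t)$, starting from $g_j(0)=0$. At a center the noise is $1$ for every allowed position. The $j$th variance therefore stays at least $\sigma_*$ and the $j$th semi-axis stays at least $8$, so the next center is always reachable. At the last step $r=1$ and $\Sigma\succeq qI$. Hence
\[
V_\gamma\ge2\Bigl(c^2\frac q{q+1}+q\Bigr).
\]
By~\eqref{eq:gap}, any number in $[V_\gamma,\kappa'V_\gamma]$ distinguishes this case from step~4. The instance is constructed in polynomial time, which completes the reduction. \qed

\end{document}
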